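# Warm starts do not reveal the weights: Rapid mixing without approximate counting in the Ising model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every mode of a distribution has been located, and that a local Markov chain mixes rapidly within each one. We show that sampling remains intractable, even for an Ising model with known parameters and two phases of comparable weight, unless the decision linear assumption of pairing-based cryptography fails.

The cause is a separation between sampling and counting. Consider Ising models with maximum degree 4, bounded couplings and fields, and Glauber mixing time $n^{1+\eta}$. Under the same assumption, their partition functions cannot be approximated in polynomial time within a factor $\exp(n^{1-\eta})$. The main step is an unconditional theorem that simulates any walk defined by invertible circuits by such a model.

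We also show that these results cannot be upgraded to NP-hardness of sampling with warm starts unless the polynomial hierarchy collapses. Given one sample per component, every mixture of rapidly mixing distributions can be sampled with an oracle for statistical zero knowledge.

## 1 Introduction

Markov chain Monte Carlo can fail on a multimodal target for two reasons. The chain may never find some of the modes, or it may cross between them too rarely to learn their relative weights. Warm starts remove the first difficulty and leave the second.

Lee and Santana-Gijzen [LS25] address the second with a reweighted version of the Annealed Leap-Point Sampler [TMR21]. Their algorithm tilts each component towards its warm start, estimates partition functions along the resulting ladder, and teleports between modes at the coldest level. Their polynomial bound requires a Poincaré inequality for every *tilted* component. One would prefer to assume only that the components of the target itself mix rapidly. Is sampling then tractable, by any algorithm?

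We show that it is not, under a standard cryptographic assumption. The hard targets are explicit Ising models with two phases. Each phase mixes in almost linear time from every starting state, and the algorithm may have samples from both.

The weights of two phases are determined by a ratio of partition functions. So behind this question is a more basic one: *if Glauber dynamics mixes rapidly on a given Ising model, can its partition function be approximated?* The classical reductions from counting to sampling [JVV86, SVV09] need samples from a whole family of pinned or tempered models. We prove that rapid mixing of the given model is not enough, even at bounded degree and bounded interaction strength. We know of no earlier hardness result for Ising partition functions under a promise of rapid mixing.

### 1.1 The complexity of sampling with advice

We follow the classification of advice in [LS25].

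**No advice.** Exponential query lower bounds are known for multimodal targets [GLR18, HZ25]. Query bounds say nothing about Ising models, whose parameters can be read from $O(n^2)$ evaluations. For bounded-degree Ising models approximate counting is NP-hard [SS14], through instances that mix slowly. For densities given by circuits, two components already give NP-hardness under randomized reductions: mix the uniform distribution with a point mass at the unique solution of a formula [VV86].

**Strong advice.** Samples from the target carry the weights with them. A chain started from their empirical distribution samples any mixture of rapidly mixing components [KLV25].

**Weak advice.** Warm starts, or samples from the separate components, do not carry the weights. The polynomial bound of [LS25] passes through intermediate distributions, as does umbrella sampling [LSW26]. Monmarché [Mon26] studies how to recover the weights after the modes have been sampled separately. Our results place this case between the other two. It is cryptographically hard, and it is no harder than statistical zero knowledge (SZK).

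**Theoretical tools.** Our hard set consists of the Groth–Ostrovsky–Sahai proofs that a commitment holds one of two values [GOS06], and our walk rerandomizes them, as in [BCC+09]. The passage to local constraints uses reversible computation [Ben73] with a unary clock, in the spirit of reconfiguration reductions [GKMP09].

Ising models are known to simulate the equilibrium properties of other spin systems [DC16], and phases of a gadget serve as logical spins in [SS14]. The additional task here is to preserve the spectral gap. For this we use gadgets of logarithmic cutwidth and the bound of [BKMP05].

SZK appears in the study of convergence diagnostics in [BBM11]. See [DGJ04] for sampling and counting without self-reducibility.

### 1.2 Problem statement and assumptions

Write $C_P$ for the Poincaré constant of Glauber dynamics, defined in Section 1.4.

**Problem 1.1.** A circuit computes a function $U$ on $\{\pm1\}^n$ with $|U|\le B$. The distribution $\pi\propto e^U$ is promised to be a mixture $\sum_{i=1}^k w_i\pi_i$ with $C_P(\pi_i)\le C$. Given one sample $x_i\sim\pi_i$ for each $i$, sample within total variation distance $\epsilon$ of $\pi$. The running time should be polynomial in the circuit size, $B$, $k$, $C$ and $1/\epsilon$.

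A *bilinear group* is a group $\mathbb G=\langle g\rangle$ of known odd prime order $p$ with a nondegenerate bilinear map $\mathbb G\times\mathbb G\to\mathbb G_T$. Elements have unique encodings, and membership, group operations and the bilinear map are computable in polynomial time. Supersingular elliptic curves give the usual examples. Write $[a]=g^a$.

**Assumption 1.2 (Decision linear).** For some family of bilinear groups, no randomized polynomial-time algorithm decides whether $t=r_1+r_2$, given
$$[\alpha_1],\ [\alpha_2],\ [\alpha_1r_1],\ [\alpha_2r_2],\ [t],\qquad \alpha_1\alpha_2\ne0 .$$

This worst-case statement follows from the average-case assumption of Boneh, Boyen and Shacham [BBS04].

### 1.3 Organization of paper

Section 2 constructs a rapidly mixing walk on a set whose size is hard to estimate. Section 3 states the results and outlines the proof. Section 4 gives the algorithm with an SZK oracle, and Section 5 discusses limitations.

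Appendices A–C turn the walk into a bounded-degree Ising model. Appendix D proves the main theorems, Appendix E treats $\mathbb R^d$, and Appendix F collects comparison lemmas.

### 1.4 Notation

An Ising model is a distribution $\mu(\sigma)=Z^{-1}e^{U(\sigma)}$ on $\{\pm1\}^n$ with
$$U(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i .$$
Put $\|U\|=\sum|J_{ij}|+\sum|h_i|$. The model is **bounded** if its graph has maximum degree at most 4 and all $|J_{ij}|,|h_i|\le4$.

For a distribution $\mu$ on a product space and a set $D$ of coordinates, let
$$\mathscr E^D(f)=\mathbb E_\mu\operatorname{Var}(f\mid\text{coordinates outside }D).$$
For a list $\mathcal D$ of blocks, $C(\mu,\mathcal D)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\sum_{D\in\mathcal D}\mathscr E^D(f)$ for all $f$. When the blocks are the single coordinates, we write $C_P(\mu)$ for the constant and $\mathscr E(f)$ for the sum. On the hypercube,
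$$\mathscr E(f)\le\sum_{\text{edges }\{\omega,\omega'\}}\min\{\mu(\omega),\mu(\omega')\}\,(f(\omega)-f(\omega'))^2\le2\mathscr E(f).\tag{1}$$

Glauber dynamics resamples one uniformly chosen coordinate per step, and has spectral gap $1/(nC_P)$. From any start it is within $\epsilon$ of $\mu$ after $O(nC_P\log(1/(\epsilon\mu_{\min})))$ steps. Conversely, $nC_P=O(t_{\rm mix})$ [LP17, Chapter 12].

## 2 A Walk on a Set of Hidden Size

**Definition 2.1.** A **circuit walk** consists of a set $S\subseteq\{0,1\}^d$, a known point of $S$, and permutations $g_j$ of $S$ indexed by labels $j\in\{0,1\}^m$. Membership in $S$ and the maps $(j,x)\mapsto g_j^{\pm1}(x)$ are given by circuits. Their total size is the **size** of the walk.

The walk has **gap** $\gamma\in(0,1]$ if, for uniform $(x,j)$ and all functions $u,v$ on $S$,
$$\operatorname{Cov}(u(x),v(g_jx))\le(1-\gamma)\sqrt{\operatorname{Var}u\,\operatorname{Var}v}.$$

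**Proposition 2.2.** From an instance of the problem in Assumption 1.2, one can construct in polynomial time a circuit walk with gap $1/8$ such that $|S|=p^3$ if $t=r_1+r_2$, and $|S|=2p^3$ otherwise.

*Proof.* In $\mathbb F_p[X_1,X_2,X_3]$ define the linear forms
$$v_1=\alpha_1X_1+X_3,\qquad v_2=\alpha_2X_2+X_3,\qquad u=\alpha_1r_1X_1+\alpha_2r_2X_2+tX_3 .$$
The span $V$ of $v_1,v_2$ has dimension two, and $u\in V$ exactly when $t=r_1+r_2$. Encode a linear form by applying $[\cdot]$ to its coefficients. Let $S$ consist of the encoded triples $(z,y_1,y_2)$ of linear forms with
$$z^2-u^2=v_1y_1+v_2y_2.\tag{2}$$
Each coefficient in (2) is a sum of products of two encoded scalars, so the bilinear map tests membership. The triple $(u,0,0)$ is a known point.

The quotient by the ideal $(v_1,v_2)$ is an integral domain. Hence (2) can be solved for $(y_1,y_2)$ exactly when $z\in(u+V)\cup(-u+V)$. This allows $p^2$ values of $z$ if $u\in V$, and $2p^2$ otherwise. For each such $z$, unique factorization shows that the solutions form a coset of $\{(cv_2,-cv_1):c\in\mathbb F_p\}$. This gives the stated size.

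For $\chi=\pm1$ and $a_1,a_2,c\in\mathbb F_p$, put $v=a_1v_1+a_2v_2$ and map $(z,y_1,y_2)$ to
$$\big(\chi(z+v),\ \ y_1+a_1(2z+v)+cv_2,\ \ y_2+a_2(2z+v)-cv_1\big).$$
This preserves (2). The map and its inverse act on encodings by group operations. If $(\chi,a_1,a_2,c)$ is uniform, the image of any point is uniform on $S$.

Obtain $a_1,a_2,c$ by reducing uniform $\lceil\log_2p\rceil$-bit integers modulo $p$. Each residue has probability at least $1/(2p)$. The kernel is therefore $1/8$ times the uniform kernel plus $7/8$ times an average of permutations. ∎

## 3 Main Results

**Theorem 3.1 (Rapid mixing does not give counting).** Suppose Assumption 1.2 holds, and fix $\eta\in(0,1)$. No randomized polynomial-time algorithm approximates $Z$ within a factor $\exp(n^{1-\eta})$, with probability $2/3$, for all bounded Ising models whose Glauber dynamics has mixing time at most $n^{1+\eta}$.

**Theorem 3.2 (Warm starts do not give sampling).** Suppose Assumption 1.2 holds, and fix $\eta\in(0,1)$. Consider Ising models $\pi$ on spins $\sigma_0,\dots,\sigma_n$, with $\|U\|\le\operatorname{poly}(n)$, whose phases $\pi_\pm=\pi(\cdot\mid\sigma_0=\pm1)$ satisfy the following.

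1. Each has weight at least $1/4$.
2. Each is an Ising model of maximum degree at most 4 with mixing time at most $n^{1+\eta}$.

No polynomial-time algorithm samples all such $\pi$ within total variation distance $1/20$, even given the parameters and polynomially many independent samples from each phase. In particular, Problem 1.1 has no polynomial-time solution for $k=2$.

The hard instances also satisfy the warm start condition in Assumption 1.1 of [LS25], with $c_{tilt}=1/4$. So their requirement of local mixing for every tilt cannot be reduced to local mixing without a tilt, whatever algorithm is used.

Both theorems come from the following unconditional result.

**Theorem 3.3 (Simulation).** Given a circuit walk of size $s$ with gap $\gamma$, and $\epsilon\in(0,1/2)$, one can construct in time $\operatorname{poly}(s/\epsilon)$ a bounded Ising model $\mu$ and a number $A$ with
$$Z=(1\pm\epsilon)A|S|,\qquad C_P(\mu)\le\operatorname{poly}(s/\epsilon)/\gamma .$$

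The last result limits how far the hardness can go. *Entropy Approximation* is the promise problem of deciding whether the output of a circuit on uniform input has entropy at least $t+1$ or at most $t-1$. It lies in SZK [GSV99].

**Theorem 3.4.** Problem 1.1 can be solved in randomized polynomial time with an oracle for Entropy Approximation.

Languages decided in randomized polynomial time with a promise-SZK oracle lie in $\mathsf{AM}\cap\mathsf{coAM}$ [MX10]. A randomized reduction from SAT to Problem 1.1 would therefore collapse the polynomial hierarchy [BHZ87].

### 3.1 Proof Overview

The usual encoding of a circuit as an Ising model has the right ground states. But they are separated by high barriers, and invalid configurations can form traps. We remove these obstacles in three steps.

1. **Connecting the valid states.** We keep two registers. One holds a certified point of $S$ while the next point is written into the other. The first is then erased using the inverse permutation. The valid states solve a system of local constraints and are well connected by single flips (Lemma A.1).

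2. **Removing traps.** We enforce the constraints by quadratic penalties that put only small barriers between adjacent solutions. One extra spin switches the constraints off and drives the configuration to a known solution. Every invalid configuration then has a short path to lower energy (Lemma B.1).

3. **Bounding degrees and couplings.** We replace each spin by a long ring cut from the square lattice, of logarithmic height. Many weak links between two rings reproduce one strong coupling. A ring changes phase when domain walls travel around it. The links are arranged so that the energy is nearly affine in each ring's magnetization, which prevents the walls from getting stuck (Proposition C.2).

## 4 Reweighting with an Entropy Oracle

*Proof of Theorem 3.4.* We run the chain from each sample, and then choose weights that minimize relative entropy. The first part is a spectral calculation like that of [KLV25]. The second is a greedy scheme in the style of [LB99].

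**Good weights exist.** Let $P$ be the Glauber kernel of $\pi$. Let $I-P$ have eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le1$ and orthonormal eigenfunctions $\phi_j$. Conditioning on the component can only lower an expected conditional variance, so
$$\sum_iw_i\operatorname{Var}_{\pi_i}f\le C\,\mathscr E(f)=nC\langle f,(I-P)f\rangle_\pi.\tag{3}$$
Applying (3) to functions with mean zero under every $\pi_i$ gives $\lambda_{k+1}\ge1/(nC)$.

Put $q_i=P^T(x_i,\cdot)$. For $j\ge2$, the variable $\sum_iw_i\phi_j(x_i)$ has mean zero. By Jensen's inequality and (3), its variance is at most $\min\{1,nC\lambda_j\}$. Hence
$$\mathbb E\,\chi^2\Big(\sum_iw_iq_i\,\Big\|\,\pi\Big)\le\sum_{j\ge2}e^{-2T\lambda_j}\min\{1,nC\lambda_j\}\le\frac{knC}{T}+2^ne^{-2T/(nC)} .$$
For polynomial $T$, this divergence is at most $\epsilon^2/4$ with probability at least $1-\epsilon$. We work on that event.

Let $B'=2B+n$, so that $\log(1/\pi_{\min})\le B'$. Set
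$$\theta=\frac{\epsilon^2}{4B'},\qquad \bar q=\frac1k\sum_iq_i,\qquad \tilde q_i=(1-\theta)q_i+\theta\bar q .$$
Write $F(q)=\mathrm{KL}(q\|\pi)$. By convexity, $q^*=\sum_iw_i\tilde q_i$ has $F(q^*)\le\epsilon^2/2$.

**Finding them.** For any explicit mixture $q$ of the $\tilde q_i$,
$$F(q)-\log Z=-\operatorname{Entropy}(q)-\mathbb E_qU .$$
We can evaluate this to any inverse-polynomial accuracy. The expectation is estimated by sampling, and the entropy by applying the oracle to many independent copies of $q$. Rounding transition probabilities to polynomially many bits causes exponentially small errors.

Start from $q=\bar q$ and let $\tau=\epsilon^2\theta/(12k)$. In each round, evaluate the candidates $q^{(i)}=(1-\tau)q+\tau\tilde q_i$ to accuracy $\tau^2$, and move to the best one. Since $\tilde q_i\le(k/\theta)q$, we have $\mathrm{KL}(q^{(i)}\|q)\le\chi^2(q^{(i)}\|q)\le\tau^2k/\theta$. Therefore
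$$F(q^{(i)})\le\frac{\tau^2k}{\theta}+(1-\tau)F(q)+\tau\,\mathbb E_{\tilde q_i}\log\frac q\pi .$$
Average over $i$ with weights $w_i$, and use $\mathbb E_{q^*}\log(q/\pi)\le F(q^*)$. The chosen candidate $q'$ then satisfies
$$F(q')-F(q^*)\le(1-\tau)\big(F(q)-F(q^*)\big)+3\tau^2k/\theta .$$

After $\lceil\tau^{-1}\log(4B'/\epsilon^2)\rceil$ rounds, $F(q)\le\epsilon^2$. Output a sample from $q$. By Pinsker's inequality the total error, including failure probabilities, is $O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

## 5 Conclusion and Further Work

Recovering the weights of known modes is a computational obstacle in its own right, even when the model is explicit and local mixing is almost optimal.

**Learned samplers.** Suppose an algorithm produced a distribution $q$ that can be sampled and evaluated efficiently, with $\mathrm{TV}(q,\mu)\le1/10$. For $\sigma\sim q$, the ratio $e^{U(\sigma)}/q(\sigma)$ would be within a factor 2 of $Z$ with probability at least $7/10$. So Theorem 3.1 also rules out a general polynomial-time training procedure for models with tractable likelihood, although training data for these targets are cheap.

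**Limitations.** Assumption 1.2 fails against quantum computers, so the hardness results concern classical algorithms. The polynomials in Theorem 3.3 have large degree. In Theorem 3.2 the spin $\sigma_0$ has large degree and unbounded interactions. The results do not address the question about log-concave components posed in [LS25].

If the problem in Assumption 1.2 needs time exponential in a power of its input length, the padding in Appendix D gives hardness at mixing time $n(\log n)^{O(1)}$. We leave the endpoint open: *can $Z$ be approximated in polynomial time for every bounded Ising model with $C_P=O(1)$?*

## A From Circuits to Local Constraints

Call a system of Boolean constraints *local* if each constraint involves at most $\Delta$ variables and each variable occurs in at most $\Delta$ constraints. Here $\Delta$ is an absolute constant.

**Lemma A.1.** From a circuit walk of size $s$ with gap $\gamma$, one can construct in polynomial time a local system whose solution set $W$ satisfies
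$$0\in W,\qquad |W|=A_1|S|,\qquad C_P(\mathrm{Unif}\,W)\le\operatorname{poly}(s)/\gamma ,$$
where $A_1$ is a known integer.

*Proof.* **Wires.** Give all circuits fan-in and fan-out at most two, and make their outputs distinct gates. In addition to the label bits $j$, introduce four groups of wires, each in topological order:

- $X$: a string $x$, followed by the gates of the membership circuit on $x$;
- $Y$: a string $y$, followed by the gates of the membership circuit on $y$;
- $F$: the gates computing $g_j(x)$;
- $B$: the gates computing $g_j^{-1}(y)$.

The *equations* say that each gate is correct, that both membership circuits accept, and that $y$ and $x$ agree bit by bit with the outputs of $F$ and $B$ respectively. Their solutions correspond to pairs $(x,j)\in S\times\{0,1\}^m$.

**Schedule.** At time 0 only $j$ and $X$ are *live*. Taking one wire per time step, write $F,Y,B$ in order. Then erase $F,X,B$, each in reverse order. Suppose this takes times $1,\dots,T$, so that at time $T+1$ only $j$ and $Y$ are live.

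The wire being written or erased is *free*. A wire is live strictly after it is written and strictly before it is erased. Wires that are neither live nor free must be zero. An equation is enforced when all its wires are live.

Store the time in unary, as bits $c_1\ge\dots\ge c_{T+1}$. Each requirement above applies during an interval of times, which at most two clock bits detect. Its endpoints are determined by the writing or erasing of the wires involved. Each wire occurs in boundedly many equations, so the system is local.

**Solutions.** During writing, $X$ is live. So $x\in S$, and $(x,j)$ determines every live wire. During erasing, $Y$ is live. So $y\in S$, and $(y,j)$ determines the other live wires, in the order $B,X,F$.

Thus each pair $(x,j)$ gives two solutions at each time $1,\dots,T$, and one at each end. These $2T+2$ solutions are connected by single flips: set the free wire to its next value, then advance the clock. In particular $|W|=(2T+2)2^m|S|$. At times $0$ and $T+1$ no enforced equation involves $j$, so its bits can be flipped.

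**Poincaré inequality.** Let $f_0(x,j)$ and $f_1(y,j)$ be the values of $f:W\to\mathbb R$ at the two ends. Let $u(x)$ and $v(y)$ be their averages over $j$. Write $\lesssim$ for inequality up to a factor $\operatorname{poly}(s)$.

Cauchy–Schwarz within each connected set of $2T+2$ solutions gives
$$\mathbb E_W(f-f_0(x,j))^2\lesssim\mathscr E(f),\qquad \mathbb E(f_0(x,j)-f_1(g_jx,j))^2\lesssim\mathscr E(f).$$
The Efron–Stein inequality on the label cube gives $\mathbb E(f_0-u)^2+\mathbb E(f_1-v)^2\lesssim\mathscr E(f)$. By the definition of the gap,
$$\gamma\operatorname{Var}u\le\mathbb E(u(x)-v(g_jx))^2\lesssim\mathscr E(f).$$
Together these give $\operatorname{Var}_Wf\lesssim\mathscr E(f)/\gamma$.

Finally, the known point of $S$ gives a known solution. Complement variables so that it becomes $0$. ∎

## B From Local Constraints to an Ising Model

**Lemma B.1.** Let a local system on $M$ variables have solution set $W\ni0$, and let $\epsilon\le1/4$. In time $\operatorname{poly}(M/\epsilon)$ one can construct an Ising model $\mu$ and a number $A_2$ with $\|U\|\le\operatorname{poly}(M/\epsilon)$ and
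$$Z=(1\pm2\epsilon)A_2|W|,\qquad C_P(\mu)\le\operatorname{poly}(M/\epsilon)\,(1+C_P(\mathrm{Unif}\,W)).$$

*Proof.* We use $0/1$ spins. Changing to $\pm1$ spins multiplies $Z$ by a known factor.

**The energy.** The spins are the variables $w$, a switch $z$, and a bounded number of *pointers* for each constraint $t$.

Consider the cube of assignments to the variables of $t$. For each vertex or edge $F$ of this cube that consists of satisfying assignments, there is a pointer $y_{t,F}$. There is one further pointer $y_{t,*}$. A pointer $a$ has price $\rho_a=1$ if it is a vertex, and $\rho_a=2$ otherwise.

Let $Y_t=\sum_ay_{t,a}$ and $K=(\Delta+1)(M+2)$. Define
$$H_t=\underbrace{K(Y_t-1)(Y_t-2)+2K\sum_Fy_{t,F}\operatorname{dist}(w,F)+K(1-z)y_{t,*}}_{\text{hard part}}+\sum_a\rho_ay_{t,a}-1,$$
$$H=\sum_tH_t+(\Delta+1)\,z\,(1+|w|).$$
The Hamming distance from $w$ to a face is affine in $w$, so $H$ is quadratic.

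Call the pointers of $t$ *canonical* if exactly one, called $a^\circ$, is on. Here $a^\circ$ is the vertex given by $w$ if $t$ is satisfied, and $*$ otherwise. Then $H_t=0$ in the first case and $H_t=K(1-z)+1$ in the second.

Let $G$ be the set of configurations with $z=0$, $w\in W$ and all pointers canonical. It is in bijection with $W$, and $H=0$ on $G$.

**Short paths.** Call a path of single flips *short* if it has length at most $r$ and $H$ never rises more than $r$ above its initial value. Here $r$ is a sufficiently large absolute constant. We claim that every $\omega\notin G$ has a short path to some $\varphi(\omega)$ with $H(\varphi(\omega))\le H(\omega)-1$.

Suppose first that the pointers of some $t$ are not canonical. Then $H_t$ exceeds its canonical value by at least 1:

- with no pointer on, $H_t=2K-1$;
- with a pointer to a face that does not contain $w$, $H_t\ge2K$;
- in every other case $t$ is satisfied and a pointer of price 2 is on, so $H_t\ge1$.

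We can reach the canonical state without increasing the hard part. Turn pointers off until at most one remains. If none is on, turn on $a^\circ$. If $a\ne a^\circ$ remains and $a^\circ$ has no hard cost, turn on $a^\circ$ and then turn off $a$. If $a^\circ$ has a hard cost, then $t$ is violated and $a$ costs at least $2K$. In that case turn off $a$ first. The remaining part of $H_t$ is bounded, so the path is short.

Now suppose that all pointers are canonical. There are three cases.

- If $z=0$ and $w\notin W$, flip $z$. The energy changes by at most $-K+(\Delta+1)(M+1)\le-1$.
- If $z=1$ and $w=0$, flip $z$. The energy drops by $\Delta+1$, because $0\in W$.
- If $z=1$ and some $w_i=1$, move the pointer of each constraint containing $w_i$ to $*$. Flip $w_i$, and move these pointers to their new canonical positions. Always turn the new pointer on before turning the old one off. The hard parts stay zero, and the total change is at most $\Delta-(\Delta+1)$.

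This proves the claim. Two elements of $G$ that correspond to adjacent solutions are also joined by a short path. Proceed as in the third case, using the edge pointer in place of $*$.

**Conclusion.** Let $N=O(M)$ be the number of spins. Take $\mu\propto e^{-LH}$ with $L=\lceil\log((N+1)^r/\epsilon)\rceil$. A configuration has at most $(N+1)^r$ preimages under $\varphi$, so Lemma F.1 applies. It gives $\mu(G)\ge1-\epsilon$, which is the estimate for $Z$. It also gives
$$\operatorname{Var}_\mu f\le2C_P(\mathrm{Unif}\,W)\sum_{\omega\sim\omega'}\mu(\omega)(f(\omega)-f(\omega'))^2+4\sum_{\omega\notin G}\mu(\omega)(f(\omega)-f(\varphi\omega))^2,$$
where the first sum runs over adjacent solutions.

Expand each difference along its short path. A path from $\omega$ visits only states of probability at least $e^{-Lr}\mu(\omega)$, and each edge lies on $\operatorname{poly}(N)$ paths. By Cauchy–Schwarz and (1), both sums are at most $\operatorname{poly}(N/\epsilon)\,\mathscr E(f)$. ∎

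## C Bounding Degrees and Couplings

### C.1 A strip behaves like a two-state chain

Consider the ferromagnet with coupling 4 and no field on a square-lattice strip of height $b$. Throughout, $b$ exceeds a large absolute constant. For a column $\xi\in\{\pm1\}^b$, let $\tau(\xi)=\xi_1$ be its top spin. The transfer matrix
$$\mathsf T(\xi,\xi')=\exp\Big(4\sum_{r\le b}\xi_r\xi_r'+2\sum_{r<b}(\xi_r\xi_{r+1}+\xi_r'\xi_{r+1}')\Big)$$
is symmetric and positive definite. Let $\Lambda$ and $v$ be its Perron eigenvalue and eigenvector. Define
$$P(\xi,\xi')=\frac{\mathsf T(\xi,\xi')v(\xi')}{\Lambda v(\xi)},\qquad \nu\propto v^2,\qquad q=\lceil e^{b/100}\rceil .$$
The chain $P$ is reversible with respect to $\nu$ and symmetric under $\xi\mapsto-\xi$. It describes the columns of an infinite strip.

**Lemma C.1.** There is an odd function $\psi$ with
$$P^q(\xi,\xi')=(1\pm e^{-b})\,\nu(\xi')\,(1+\psi(\xi)\psi(\xi'))\tag{4}$$
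and $1-\psi^2\ge e^{-O(b)}$. The numbers $a=\mathbb E_\nu[\tau\psi]$ and $c=\mathbb E_\nu\psi^2$ satisfy $a\ge\frac12e^{-b/1000}$ and $1-c\le qe^{-b}$.

*Proof.* We use the random-cluster representation [Gri06, Chapters 1 and 3]. Spins are constant on open clusters, and two-point correlations equal connection probabilities. The open edges stochastically dominate independent percolation with parameter $\tanh4>e^{-1/1000}$.

Put $\rho=e^{-b/1000}$, and let $1=\lambda_1>\lambda_2\ge\lambda_3\ge\dots>0$ be the eigenvalues of $P$.

*The third eigenvalue.* A column whose vertical edges are all open is constant. So in a strip with $L$ columns, the probability that no column is constant is at most $(1-\rho)^L$.

Let $\mathsf T'$ be $\mathsf T$ with the two constant states deleted, and let $\Lambda'$ be its Perron eigenvalue. The $L$-th root of the probability above tends to $\Lambda'/\Lambda$. Cauchy interlacing gives $\lambda_3\le\Lambda'/\Lambda\le1-\rho$.

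*The second eigenvalue.* An open crossing from column $0$ to column $L$ exists unless a closed dual path runs from top to bottom between them. Such a path has at least $b$ edges, and there are $L$ choices for its first edge. In independent percolation, the probability of such a path with a given first edge is at most
$$\sum_{r\ge b}\big(3(1-\tanh4)\big)^r\le e^{-b}.$$
Require also that both end columns be fully open. Harris's inequality and stochastic domination give
$$\langle\tau,P^L\tau\rangle_\nu\ge\rho^2(1-e^{-b})^L\qquad\text{for every }L.\tag{5}$$

Since $\mathbb E_\nu\tau=0$, letting $L\to\infty$ shows that $\lambda_2\ge1-e^{-b}>\lambda_3$. It also shows that the unit eigenfunction $\phi$ for $\lambda_2$ is not orthogonal to $\tau$. The eigenvalue is simple and $\tau$ is odd, so $\phi$ is odd.

Set $\psi=\lambda_2^{q/2}\phi$, with the sign chosen so that $a>0$. Then $c=\lambda_2^q\ge1-qe^{-b}$. Also $\lambda_3^q\le\exp(-e^{0.009b})$. Taking $L=q$ in (5) gives $a^2\ge\rho^2(1-qe^{-b})-\lambda_3^q\ge\rho^2/4$.

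*The approximation.* The entries of $\mathsf T$, and hence those of $v$, have ratios $e^{O(b)}$. So all entries of $P$, $P^q$ and $\nu$ are at least $e^{-O(b)}$. The spectral expansion gives
$$\Big|\frac{P^q(\xi,\xi')}{\nu(\xi')}-1-\psi(\xi)\psi(\xi')\Big|\le\frac{\lambda_3^q}{\nu_{\min}}.$$
The right side is doubly exponentially small in $b$, which proves (4). Taking $\xi'=-\xi$ in (4) gives $1-\psi(\xi)^2\ge e^{-O(b)}$. ∎

### C.2 Linking the rings

**Proposition C.2.** Let $\mu\propto e^U$ be an Ising model on $N$ spins, and let $\epsilon\in(0,1/2)$. In time $R=\operatorname{poly}(N,\|U\|,1/\epsilon)$ one can construct a bounded Ising model $\mu'$ and a number $A_3$ with
$$Z(\mu')=(1\pm\epsilon)A_3Z(\mu),\qquad C_P(\mu')\le R\,(1+C_P(\mu)).$$

*Proof.* Take the least admissible $b$ with $e^{b/1000}\ge\max\{N,\|U\|,1/\epsilon\}$. Then $e^{O(b)}$ is polynomial. Let $m_*=2a/(1+c)$. Since $a^2\le c\le1$, we have $a\le m_*\le1$.

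**Step 1: the model.** Replace each spin by a strip of height $b$, closed into a ring of $Nq^3$ columns. Call every $q$-th column a *port*. Index the $m=Nq^2$ ports of a ring by $(\alpha,\alpha',j)\in[q]^2\times[N]$, in lexicographic order.

For $i<j$, link port $(\alpha,\alpha',j)$ of ring $i$ to port $(\alpha',\alpha,i)$ of ring $j$. Note that the first two indices are transposed. The link contributes a factor $1+\kappa_{ij}\tau\tau'$, where $\tau,\tau'$ are the top spins of its ports. Port $(\alpha,\alpha',i)$ of ring $i$ forms a link by itself, with factor $1+\kappa_i\tau$. Choose
$$m_*^2\kappa_{ij}=\tanh(J_{ij}/q^2),\qquad m_*\kappa_i=\tanh(h_i/q^2).$$
Every $|\kappa|$ is at most $\|U\|/(q^2a^2)\le1/2$. Up to a known constant, each link factor is therefore an Ising coupling or field of size $|\operatorname{artanh}\kappa|<1$.

Each port is in exactly one link, and a top spin has three neighbors in its ring. So the resulting model $\mu'$ is bounded.

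**Step 2: hidden spins.** Sum out the columns between the ports. The port columns $\xi_t$ of a ring then have weight $\Lambda^{mq}\prod_tP^q(\xi_t,\xi_{t+1})$. Replace each factor using (4). Since $Nm\le4e^{0.022b}$, this changes the weight of every configuration by a factor $1\pm e^{-b/2}$.

Insert a hidden spin $s_t$ between ports $t$ and $t+1$, using
$$1+\psi(\xi)\psi(\xi')=\tfrac12\sum_{s=\pm1}(1+s\psi(\xi))(1+s\psi(\xi')).$$
All terms are positive, so this defines a joint distribution of hidden spins and ports. Because $\psi$ and $\tau$ are odd,
$$\mathbb E_\nu(1+s\psi)(1+s'\psi)=1+css',\qquad \mathbb E_\nu\,\tau(1+s\psi)(1+s'\psi)=a(s+s').$$

Call port $t$ a *kink* if $s_{t-1}\ne s_t$. Let $k(s)$ be the total number of kinks, and put $\bar s_t=(s_{t-1}+s_t)/2$. Before the link factors are applied, the conditional mean of $\tau$ at port $t$ is $m_*\bar s_t$. Summing out the ports therefore gives $s$ the weight
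$$A'\,\delta^{k(s)}e^{\tilde U(s)},\qquad \delta=\frac{1-c}{1+c}\in\big[e^{-O(b)},\,2e^{-0.99b}\big],\tag{6}$$
where $A'$ is known and $\tilde U$ has one term for each link.

For a link between ports $t,t'$ of rings $i,j$, this term is $\log(\cosh\theta+\bar s_t\bar s_{t'}\sinh\theta)$ with $\theta=J_{ij}/q^2$. It has absolute value at most $|\theta|$, and it equals $\theta\bar s_t\bar s_{t'}$ if neither port is a kink. Field links are analogous.

Let $\tilde\mu$ be the distribution (6), and let $G$ be the set of configurations without kinks. On $G$ each ring is constant and $\tilde U=U$. Thus $\tilde\mu(\cdot\mid G)=\mu$.

**Step 3: kinks can be removed.** Call the consecutive ports $(\alpha,\cdot,\cdot)$ of a ring its $\alpha$-th *arc*. Let $x_{i,\alpha}$ be the hidden spin following the first port of arc $\alpha$ in ring $i$, and put $\bar x_i=q^{-1}\sum_\alpha x_{i,\alpha}$. On an arc without kinks, $\bar s$ is identically $x_{i,\alpha}$.

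Because of the transposition, each arc of ring $i$ is linked exactly once to each arc of ring $j$. At most $qk(s)$ of these $q^2$ links meet an arc with a kink, and the same bound holds for field links. Extending $U$ multilinearly to $[-1,1]^N$, we obtain
$$|\tilde U(s)-U(\bar x)|\le\frac{2\|U\|k(s)}q\le\frac{k(s)}{2N}.\tag{7}$$

For $s\notin G$, choose a ring $i$ with the largest number $k_i\ge k(s)/N$ of kinks. As $U$ is affine in $\bar x_i$, setting $\bar x_i$ to one of $\pm1$ does not decrease $U(\bar x)$. Let $\varphi(s)$ set all hidden spins of ring $i$ to that value. By (6) and (7),
$$\tilde\mu(s)\le(e\delta)^{k_i}\tilde\mu(\varphi(s)).$$
A ring has at most $2m^k$ configurations with $k$ kinks. Hence, for every $s'$,
$$\tilde\mu(\varphi^{-1}(s'))\le2N\sum_{k\ge1}(em\delta)^k\,\tilde\mu(s')\le e^{-b/2}\tilde\mu(s').$$
Lemma F.1 gives $\tilde\mu(G)\ge1-e^{-b/2}$. Together with Step 2, this proves the claim about $Z(\mu')$.

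**Step 4: the hidden spins mix.** Let $D_i$ be the set of hidden spins in ring $i$, and let $f_i$ be the conditional mean of $f$ given the other rings. If $s,s'$ agree outside $D_i$, then
$$(f(s)-f(s'))^2\le2(f-f_i)(s)^2+2(f-f_i)(s')^2.$$
Apply this to the pairs $(s,\varphi(s))$, and to the pairs in $G$ that differ in one ring. Using (1) for the latter, we get
$$\sum_{s\notin G}\tilde\mu(s)(f(s)-f(\varphi s))^2\le\frac52\sum_i\mathscr E^{D_i}(f),\qquad \tilde\mu(G)\operatorname{Var}(f\mid G)\le2C_P(\mu)\sum_i\mathscr E^{D_i}(f).$$
Lemma F.1 now gives $C(\tilde\mu,\{D_i\})\le4C_P(\mu)+10$.

Given the other rings, the law on $D_i$ is a product of nearest-neighbor factors around a cycle. Each factor has ratio $e^{O(b)}$ between its extreme values. Lemmas F.3 and F.2(d) yield
$$C_P(\tilde\mu)\le e^{O(b)}(1+C_P(\mu)).$$

**Step 5: the actual spins mix.** Given the hidden spins, the ports of different links are independent. Each hidden spin affects at most two links. Lemma F.2(c), followed by (b) and (a), therefore gives a block inequality for the true law of the ports. It has $e^{O(b)}$ blocks, each containing at most four ports, and constant $e^{O(b)}(1+C_P(\mu))$.

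Given the ports, the segments between consecutive ports are independent, and each depends only on its two end ports. Apply Lemma F.2(c) again. This gives a block inequality for $\mu'$ in which each block lies within at most four ports and their adjacent segments.

Such a block consists of a bounded number of pieces of strip, with at most two link edges. Order its spins column by column, one piece after another. Every cut then crosses $O(b)$ edges. Conditioning on the outside only adds fields, so Lemma F.3 bounds the conditional Poincaré constant by $e^{O(b)}$. Lemma F.2(d) gives the claim about $C_P(\mu')$.

**Precision.** The matrix $\mathsf T$ has $2^b$ rows, and $\lambda_1,\lambda_2,\lambda_3$ are separated by at least $e^{-O(b)}$. So $\Lambda,a,c$ can be computed to polynomially many bits in polynomial time. Rounding the parameters and $A_3$ at this accuracy changes all weights by a factor exponentially close to 1. Both conclusions survive, by Lemma F.2(a). ∎

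## D Proof of Main Theorems

*Proof of Theorem 3.3.* Apply Lemma A.1, then Lemma B.1 and Proposition C.2 with accuracy $\epsilon/10$. Take $A=A_1A_2A_3$. ∎

Now fix an instance of the problem in Assumption 1.2. Proposition 2.2 and Theorem 3.3 give a bounded model $\mu_0$ with
$$Z(\mu_0)=(1\pm0.01)A|S|,\qquad |S|\in\{p^3,2p^3\}.\tag{8}$$
Its number of spins and its Poincaré constant are at most some $Q$, polynomial in the instance length. We may assume that $Q$ is large. Put $R=\lceil Q^{10/\eta}\rceil$.

*Proof of Theorem 3.1.* Take $R$ disjoint copies of $\mu_0$, so that $R\le n\le RQ$.

Each copy is within $1/(8R)$ of equilibrium after $O(Q^3\log R)$ updates of its own spins. By Chernoff's bound, all copies receive that many updates within $O(RQ^3\log R)$ steps, with probability at least $7/8$. Given the update counts, the copies evolve independently. So the mixing time is $O(RQ^3\log R)\le n^{1+\eta}$.

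The two possible ranges of the partition function are separated by a factor of at least $1.9^R$, whereas $n^{1-\eta}=o(R)$. An approximation within $\exp(n^{1-\eta})$ therefore decides the instance. ∎

*Proof of Theorem 3.2.* Add isolated spins to $\mu_0$ until it has $n=R$ spins, and absorb the resulting power of 2 into $A$. Call this model $\pi_-$ and its exponent $U$. The preceding argument shows that it mixes in $n^{1+\eta}$ steps.

Let $K=20+\lceil\log n\rceil$ and define
$$\pi(\sigma_0,\sigma)\propto\exp\Big(U(\sigma)+\frac{1+\sigma_0}2\Big(\theta+K\sum_{i=1}^n(\sigma_i-1)\Big)\Big).$$
This is an Ising model whose minus phase is $\pi_-$.

Local fields of $U$ have size at most 20. So in the plus phase, changing any spin from $+1$ to $-1$ multiplies the weight by at most $n^{-2}$. That phase has partition function $(1+O(1/n))e^{\theta+U(\mathbf 1)}$. From any start, $O(n\log n)$ updates bring it to $\mathbf 1$ with probability $1-o(1)$, so it mixes in that time. Choose $\theta$ so that its partition function is $(1\pm0.01)Ap^3$.

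By (8), $\pi(\sigma_0=1)$ is within $0.01$ of $1/2$ if $|S|=p^3$, and within $0.01$ of $1/3$ otherwise. We can generate samples from both phases, with exponentially small error, by running their Glauber chains. A sampler with error $1/20$ would then output $\sigma_0=1$ with probability at least $0.43$ in the first case and at most $0.40$ in the second. A constant number of runs decides the instance. ∎

**The warm start condition.** The condition in [LS25] asks that each component keep a fraction $c_{tilt}$ of the total mass under every tilt towards its warm start. Take the warm starts $\pm\mathbf 1$, and tilt by $e^{-\beta\operatorname{dist}}$ with Hamming distance and $\beta\ge0$.

Under a tilt towards $\mathbf 1$, the plus phase has unnormalized mass at least $\pi(\mathbf 1)\ge1/4$, and the total is at most 1.

For a tilt towards $-\mathbf 1$, let $L$ count the positive spins among $\sigma_1,\dots,\sigma_n$. The density $\pi_+/\pi_-$ on these spins is an increasing function of $L$. Hence $\mathbb E_{\pi_+}e^{-\beta L}\le\mathbb E_{\pi_-}e^{-\beta L}$, and the tilt can only increase the weight of the minus phase. So $c_{tilt}=1/4$ is valid.

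## E Continuous Setting

The obstruction also holds for explicit smooth potentials, with Langevin diffusion as the local chain.

**Corollary E.1.** Suppose Assumption 1.2 holds, and fix $\eta\in(0,1)$. Consider densities on $\mathbb R^n$ proportional to
$$e^{-V(y)}+\theta e^{-\|y-100e_1\|^2/2},\qquad V(y)=\tfrac12y^\top My-\sum_i\log\big(2\cosh(My+h)_i\big).$$
Assume that $\|\nabla^2V\|=O(1)$, that the first component has Poincaré constant $O(n^\eta)$, and that both weights are at least $1/4$. No polynomial-time algorithm samples all such densities within total variation distance $1/20$, even given $M,h,\theta$ and samples from each component.

*Proof.* Write the exponent of $\pi_-$ from Appendix D as $\frac12\sigma^\top J\sigma+h^\top\sigma$. Put $M=J+17I$, so that $I\preceq M\preceq33I$ and $\|\nabla^2V\|=O(1)$.

We use the Hubbard–Stratonovich transform. Let $Y=\sigma+\zeta$, with $\sigma\sim\pi_-$ and $\zeta\sim N(0,M^{-1})$ independent. Expanding the square shows that $Y$ has density proportional to $e^{-V}$, and that
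$$\int e^{-V}=e^{17n/2}(2\pi)^{n/2}(\det M)^{-1/2}Z(\pi_-).$$

For smooth $f$, let $g(\sigma)=\mathbb Ef(\sigma+\zeta)$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(Y)\le\mathbb E\|\nabla f(Y)\|^2+\operatorname{Var}g$. A shift of $\zeta$ by $te_i$ with $|t|\le2$ has likelihood ratio with second moment $e^{17t^2}=O(1)$. Integrate along the $i$-th edge of the cube and apply Cauchy–Schwarz. With $\sigma^i$ denoting $\sigma$ with spin $i$ flipped, this gives
$$(g(\sigma)-g(\sigma^i))^2\le O(1)\,\mathbb E[(\partial_if(Y))^2\mid\sigma].$$
By tensorization $C_P(\pi_-)\le Q$. So the law of $Y$ has Poincaré constant $O(Q)=O(n^\eta)$.

Choose $\theta$ so that the Gaussian component has weight close to $1/2$ or $1/3$ in the two cases of (8). The event $\{y_1>50\}$ identifies that component with error below $10^{-6}$. We can sample both components efficiently, so the proof ends as for Theorem 3.2. ∎

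## F Supplemental

**Lemma F.1.** Let $\mu$ be a positive distribution on a finite set $\Omega$, let $G\subseteq\Omega$, and let $\varphi:\Omega\setminus G\to\Omega$. Suppose $\mu(\varphi^{-1}(\omega))\le\epsilon\mu(\omega)$ for all $\omega$, where $\epsilon\le1/4$. Then $\mu(G)\ge1-\epsilon$ and
$$\operatorname{Var}_\mu f\le2\mu(G)\operatorname{Var}(f\mid G)+4\sum_{\omega\notin G}\mu(\omega)(f(\omega)-f(\varphi\omega))^2 .$$

*Proof.* Summing the hypothesis over $\omega$ gives the first claim. For the second, center $f$ on $G$, and let $\Sigma$ denote the last sum. Then
$$\sum_{\omega\notin G}\mu(\omega)f(\omega)^2\le2\Sigma+2\sum_{\omega\notin G}\mu(\omega)f(\varphi\omega)^2\le2\Sigma+2\epsilon\,\mathbb E_\mu f^2 .$$
Add the contribution of $G$ and rearrange. ∎

The next two lemmas are standard. We include proofs of the forms used above.

**Lemma F.2.**

(a) If $1/2\le\mu'/\mu\le2$, then $C(\mu',\mathcal D)\le4C(\mu,\mathcal D)$.

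(b) Passing to a marginal, and intersecting the blocks with the remaining coordinates, does not increase the constant.

(c) Suppose $z_1,\dots,z_r$ are independent given $y$. For a block $D$ of $y$, let $D^+$ consist of $D$ and all $z_a$ whose conditional law depends on $y_D$. If $y$ has constant $C$ for the blocks $D$, then $(y,z)$ has constant at most $1+C$ for the blocks $D^+$ together with the blocks $z_a$.

(d) If every conditional law on every block of $\mathcal D$ has $C_P\le C'$, then $C_P(\mu)\le C'\,|\mathcal D|\,C(\mu,\mathcal D)$.

*Proof.* The quantity $\mathscr E^D(f)$ is the minimum of $\mathbb E(f-h)^2$ over functions $h$ that do not depend on $D$. This gives (a) and (b). For (d), apply the conditional inequalities within each block.

For (c), let $g=\mathbb E[f\mid y]$. By Efron–Stein,
$$\operatorname{Var}f\le\sum_a\mathscr E^{z_a}(f)+C\sum_D\mathscr E^D(g).$$
If $h$ does not depend on $D^+$, then $\mathbb E[h\mid y]$ does not depend on $D$. Jensen's inequality therefore gives $\mathscr E^D(g)\le\mathscr E^{D^+}(f)$. ∎

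**Lemma F.3 (cf. [BKMP05]).** Let $\mu$ on $\{\pm1\}^n$ be proportional to a product of positive factors on single spins and pairs. Suppose that for each cut $\{1,\dots,a\}$, the product of the ratios $\max/\min$ of the factors crossing it is at most $R$. Then $C_P(\mu)\le2nR^2$.

*Proof.* Join each pair $\omega,\omega'$ by changing coordinates in order. At any cut, the current state $\zeta$ agrees with $\omega'$ on the left and with $\omega$ on the right. Let $\bar\zeta$ be the opposite combination. Factors that do not cross the cut cancel, so
$$\mu(\omega)\mu(\omega')\le R^2\mu(\zeta)\mu(\bar\zeta).$$
A directed edge of the path, together with $\bar\zeta$ at either endpoint, determines $(\omega,\omega')$. Summing over $\bar\zeta$, the paths through a directed edge $(\zeta,\zeta')$ have total weight at most $R^2\min\{\mu(\zeta),\mu(\zeta')\}$. Paths have length at most $n$, so Cauchy–Schwarz and (1) give the bound. ∎
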